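# On the Value of Relay Power in a Class of Cognitive Radio Channels: The Gaussian IC-DMS-UDC with Weak Interference

Claude

*Autonomous unpublished manuscript*

*Abstract*—In the interference channel with degraded message sets with unidirectional destination cooperation (IC-DMS-UDC), the cognitive receiver relays for the primary user. We ask what a small relay power $\varepsilon$ is worth, and when it is worth taking from the primary sender. We treat the Gaussian channel with independent noises and cross gain $0<a<1$ at the primary receiver. At a fixed cognitive rate, the answer depends on a ratio $t$ of two effective signal-to-noise ratios. If $t>1$, the primary capacity grows by $c\sqrt\varepsilon+O(\varepsilon)$ with an explicit $c$. If $t=1$ and the cognitive rate is below its maximum, it grows by $\Theta(\varepsilon^{2/3})$. If $t<1$, it grows at most linearly. The linear bound holds at all relay powers. It gives exact capacity results, in which the relay stays silent, when the primary sender and the relay share a budget $P$. For a gain $b<1/\sqrt2$ from the primary sender to the relay and $a\to0$, sharing enlarges the capacity region above, and not below, the cognitive power $(4+o(1))(1-b^2)^2a^2P/(1+P)^2$.

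## I. Introduction

In the interference channel with degraded message sets (IC-DMS), a cognitive sender knows the message of a primary sender. When the interference at the primary receiver is weak, the Gaussian capacity region is known [5], [6]. The cognitive sender spends part of its power on the primary codeword and uses dirty-paper coding [14] with the rest.

Chu [1] introduced the IC-DMS-UDC, in which the cognitive receiver also acts as a relay, and derived an achievable region for it. From two numerical examples, he concluded that moving part of the primary sender's power to this relay can enlarge the region considerably. Chu and Su then gave a larger inner bound [2] and an outer bound [3]. Capacity is known for some degraded and semideterministic discrete classes [3], [4]. Related Gaussian networks have been studied through decode-and-forward, compress-and-forward and cut-set-type bounds [7], [8].

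These results do not say when the transfer of power pays. Taking power $\varepsilon$ from the primary sender costs a rate of order $\varepsilon$, so everything depends on how fast the benefit grows. The outer bound of [3] allows a benefit of order $\sqrt\varepsilon$ at every operating point (Remark 1), and cannot rule a transfer out.

In this paper, we study this question for independent noises and weak interference.

- Theorem 1 separates three regimes, in which the benefit is of order $\sqrt\varepsilon$, of order $\varepsilon^{2/3}$, and at most of order $\varepsilon$. In the first, the scheme of [1] attains the optimal leading constant.
- Theorem 2 gives explicit upper and lower bounds in the third regime.
- Under a shared budget, these bounds show that the conclusion of [1] holds in some cases and fails in others. The dividing line is found asymptotically for a small cross gain and $b<1/\sqrt2$.

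We note the origins of our tools. The auxiliary variables of the converse are those used by El Gamal, Gohari and Nair [9] for the single-user relay channel, which is the closest earlier converse. The additional difficulty here is the cognitive codeword. It acts as noise for the primary user, but it is designed by a sender who knows the primary message, and the relay can decode it. We show that it must be nearly Gaussian after noise is added, and we control the resulting error quadratically. Using Talagrand's inequality [11] for such a purpose follows Polyanskiy and Wu [10]. Our Lemma 1 is in the spirit of the couplings used by Lehec [13].

Section II fixes the notation and the model. Section III states the two theorems and proves their achievability parts. Section IV treats the shared budget and gives numerical examples. Section V concludes, and the Appendix contains the converses.

## II. Notations and Channel Model

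### A. Notations

Rates are in nats, and $C(x)=\frac12\ln(1+x)$. For random vectors in $\mathbb R^\ell$, we write $\langle X,X'\rangle=\frac1\ell E[X\cdot X']$ and $\|X\|^2=\langle X,X\rangle$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on the gains, on $P$ and $P_2$, and on the cognitive rate, but not on $\varepsilon$.

### B. Channel Model

The channel is that of [1, (17)], with $a=\sqrt{c_{21}}$ and $b=\sqrt{c_{12}}$:

$$Y_1=X_1+aX_2+X_3+Z_1,\qquad Y_2=bX_1+X_2+Z_2. \tag{1}$$

Throughout, $0<a<1$, $b\ge0$, and $Z_1,Z_2$ are independent white $\mathcal N(0,1)$ noises.

*Definition 1:* The messages $W_1,W_2$ are independent and uniform. Sender 1 maps $W_1$ to $X_1^n$, and sender 2 maps $(W_1,W_2)$ to $X_2^n$. Receiver 2 sends $X_{3i}$ as a function of $Y_2^{i-1}$. Receiver $j$ decodes $W_j$ from $Y_j^n$. The power constraints are $\|X_j^n\|^2\le P_j$. The capacity region is the closure of the set of rate pairs achievable with vanishing average error probability.

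Fix $P_2>0$. The cognitive rate is at most $C(P_2)$, so we write it as $R_2=C(p)$ with $0\le p\le P_2$.

*Definition 2:* $C_1(p;P_1,P_3)$ is the largest $R_1$ such that $(R_1,C(p))$ is in the capacity region.

Fix a reference primary power $P>0$, and put

$$q=P_2-p,\qquad g_1=\sqrt P+a\sqrt q,\qquad g_2=b\sqrt P+\sqrt q,$$

$$N_1=1+a^2p,\qquad N_2=1+p,\qquad A=N_1+g_1^2,\qquad B=N_2+g_2^2,$$

$$s_1=\frac{g_1^2}{N_1},\qquad s_2=\frac{g_2^2}{N_2},\qquad t=\frac{s_2}{s_1},\qquad \gamma=\frac{g_2}{g_1},\qquad \beta=\frac{g_1}{\sqrt P}\ge1 .$$

Without relay power, $C_1(p;P,0)=C(s_1)$ [5], [6]. In the optimal code, $s_j$ is the signal-to-noise ratio of the primary codeword at receiver $j$, with the cognitive signal counted as noise.

Since $N_1>a^2N_2$, we have $t=\gamma^2N_1/N_2\ge a^2\gamma^2$, strictly when $\gamma>0$. Also, $ab\ge1$ gives $a\gamma\ge1$. Hence

$$t\le1\quad\Longrightarrow\quad ab<1. \tag{2}$$

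## III. The Value of Relay Power in the Gaussian IC-DMS-UDC

*Theorem 1:* Let $G(\varepsilon)=C_1(p;P,\varepsilon)-C(s_1)$. As $\varepsilon\to0$:

(a) if $t>1$, then $G(\varepsilon)=\dfrac{g_1}{A}\sqrt{1-\dfrac1t}\,\sqrt\varepsilon+O(\varepsilon)$;

(b) if $t=1$ and $p<P_2$, then $G(\varepsilon)=\Theta(\varepsilon^{2/3})$;

(c) if $t<1$, then $G(\varepsilon)=O(\varepsilon)$.

Part (c) follows from an explicit bound. To state it, let

$$\lambda=\frac aA\sqrt{\frac Pq},\qquad \mu=N_2\Big(\lambda+\frac{a^2}{N_1}\Big),$$

both infinite if $q=0$. Here $\mu$ is the slope $|dR_1/dR_2|$ of the IC-DMS boundary. For $t<1$ and $\theta>0$, let

$$\eta=\frac{a^2(N_2+\theta)}{N_1},\qquad k=\min\{1,\mu\}-\eta,\qquad \phi=\sqrt{t\eta},\qquad \kappa=\frac{k(1-t)}{(1+\phi)^2}.$$

Call $\theta$ *admissible* if $k>0$. Every small $\theta$ is admissible, because $a^2N_2/N_1<\min\{1,\mu\}$. Finally, let

$$\Lambda(\theta)=\frac1\kappa-1+\frac{A(\eta+k\phi)}{\theta},$$

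and, for $q>0$,

$$\kappa_*=\frac{N_2\lambda\beta^2(1-t)}{(1-ab)^2},\qquad \Lambda_*=\frac1{\kappa_*}-1 .$$

*Theorem 2:* Let $t<1$.

(i) For every admissible $\theta$ and all $P_1,P_3\ge0$,

$$C_1(p;P_1,P_3)\le C(s_1)+\frac{\beta(P_1-P)+\Lambda(\theta)P_3}{2A}. \tag{3}$$

(ii) If $p<P_2$ and $P-\varepsilon\le P_1\le P$, then as $\varepsilon\to0$,

$$C_1(p;P_1,\varepsilon)\ge C(s_1)+\frac{\beta(P_1-P)+\Lambda_*\varepsilon}{2A}-O(\varepsilon^2). \tag{4}$$

*Proof of Theorems 1 and 2:*

**Coding Scheme:**

We use the region of [1, Theorem 1] without a public cognitive message. It combines partial decode-and-forward with dirty-paper coding.

Let $T,V,S$ be independent $\mathcal N(0,1)$ variables, and let $\tilde X\sim\mathcal N(0,p)$ be independent of them. For unit vectors $\mathbf x=(x_T,x_V,x_S)$ and $\mathbf m=(m_T,m_V,m_S)$, set

$$X_1=\sqrt{P_1}\,\mathbf x\cdot(T,V,S),\qquad X_2=\sqrt q\,\mathbf m\cdot(T,V,S)+\tilde X,\qquad X_3=\sqrt\varepsilon\,T .$$

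The amplitudes that the two senders produce at receivers 1 and 2 are

$$\mathbf y=\sqrt{P_1}\,\mathbf x+a\sqrt q\,\mathbf m,\qquad \mathbf z=b\sqrt{P_1}\,\mathbf x+\sqrt q\,\mathbf m .$$

Take Costa's auxiliary variable $U=\tilde X+\frac p{1+p}z_SS$. The region then contains the pair with $R_2=C(p)$ and

$$R_1=\min\{I(T,V,S;Y_1),\ I(V;Y_2|T)+I(S;Y_1|V,T)\}=\min\{F_1,F_2\},$$

where

$$F_1=C\Big(\frac{|\mathbf y|^2+2y_T\sqrt\varepsilon+\varepsilon}{N_1}\Big),\qquad F_2=C\Big(\frac{z_V^2}{N_2+z_S^2}\Big)+C\Big(\frac{y_S^2}{N_1}\Big). \tag{5}$$

We take $P_1=P$ unless stated otherwise. Then

$$|\mathbf y|^2=g_1^2-a\sqrt{Pq}\,|\mathbf x-\mathbf m|^2. \tag{6}$$

**Achievability for $t>1$:**

Take $\mathbf x=\mathbf m=(\rho,\sqrt{1-\rho^2},0)$ with

$$1-\rho^2=\frac{(g_1+\sqrt\varepsilon)^2}{N_1s_2}=\frac1t+O(\sqrt\varepsilon).$$

Then $F_2=C((1-\rho^2)s_2)\ge F_1$, and $F_1=C(s_1)+\rho g_1\sqrt\varepsilon/A+O(\varepsilon)$. This is the lower bound in Theorem 1(a).

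**Achievability for $t=1$ and $q>0$:**

Sender 2 now tilts its help toward the layer $V$, which the relay decodes. With $\bar\rho=\sqrt{1-\rho^2}$, take

$$\mathbf x=\big(\rho,\ \bar\rho\sin\tfrac\pi4,\ \bar\rho\cos\tfrac\pi4\big),\qquad \mathbf m=\big(\rho,\ \bar\rho\sin(\tfrac\pi4+\psi),\ \bar\rho\cos(\tfrac\pi4+\psi)\big).$$

Since $s_1=s_2$,

$$\frac{y_S^2}{N_1}-\frac{z_S^2}{N_2}=\bar\rho^2s_1\sqrt q\,\Big(\frac1{g_2}-\frac a{g_1}\Big)\psi+O(\psi^2).$$

The bracket equals $(1-ab)\sqrt P/(g_1g_2)$, which is positive by (2). Moreover,

$$F_2=C\Big(\frac{z_V^2+z_S^2}{N_2}\Big)+C\Big(\frac{y_S^2}{N_1}\Big)-C\Big(\frac{z_S^2}{N_2}\Big),$$

and the first term is $C(s_1)-O(\rho^2+\psi^2)$. Together with (6), this gives constants $c_1,c_2>0$ such that, for small positive $\rho,\psi,\varepsilon$,

$$F_1\ge C(s_1)+c_1\rho\sqrt\varepsilon-c_2\psi^2,\qquad F_2\ge C(s_1)+c_1\psi-c_2(\rho^2+\psi^2).$$

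Choose $\psi=2c_2\rho^2/c_1$ and $\rho=c_3\varepsilon^{1/6}$, with $c_3$ a small constant. Both expressions then exceed $C(s_1)$ by at least a constant times $\varepsilon^{2/3}$. This is the lower bound in Theorem 1(b).

**Achievability for $t<1$ and $q>0$:**

Take $x_T=m_T$, $x_V$ and $m_V$ of order $\sqrt\varepsilon$, and take $x_S,m_S>0$. Put $\psi=m_V-x_V$. Expanding (5) with the help of (6),

$$2F_1=2C(s_1)+\frac{2y_T\sqrt\varepsilon+\varepsilon-a\sqrt{Pq}\,\psi^2}{A}+O(\varepsilon^2),$$

$$2F_2=2F_1+\frac{z_V^2}{B}-\frac{y_V^2}{A}-\frac{(y_T+\sqrt\varepsilon)^2}{A}+O(\varepsilon^2).$$

Let $\nu=z_V-\gamma y_V=(1-ab)\sqrt{Pq}\,\psi/g_1$. By (2), the values of $y_T$, $y_V$ and $\nu$ can be chosen freely. We take

$$y_T=\Lambda_*\sqrt\varepsilon,\qquad \nu^2=\frac{N_2(1-t)\,\varepsilon}{\kappa_*^2A},\qquad y_V=\frac{\gamma A\nu}{N_2(1-t)} .$$

Since $B-\gamma^2A=N_2(1-t)$,

$$\frac{z_V^2}{B}-\frac{y_V^2}{A}=\frac{\nu^2}{N_2(1-t)}=\frac{(y_T+\sqrt\varepsilon)^2}{A}.$$

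So $F_2=F_1+O(\varepsilon^2)$. Also $a\sqrt{Pq}\,\psi^2=\varepsilon/\kappa_*$, which gives $2F_1=2C(s_1)+\Lambda_*\varepsilon/A+O(\varepsilon^2)$.

Now keep $\mathbf x,\mathbf m$ and replace $P$ by $P_1\in[P-\varepsilon,P]$. Both $2F_1$ and $2F_2$ change by $\beta(P_1-P)/A+O(\varepsilon^2)$. This proves (4).

**Converse:**

The bound (3) and the upper bounds in Theorem 1(a) and (b) are proved in the Appendix. Theorem 1(c) follows from (3). ∎

*Remark 1:* Evaluate the outer bound of [3, Theorem 2] with $\mathbf x=\mathbf m=(\rho,\bar\rho,0)$ and $V_{12}=X_1$. The only constraint that can exclude the pair $(F_1,C(p))$ is $R_1+R_2\le I(X_1,X_2;Y_1,Y_2|X_3)$. It holds strictly at $\rho=\varepsilon=0$, and hence for a small fixed $\rho>0$ and all small $\varepsilon$. That bound therefore permits a gain of order $\sqrt\varepsilon$ for every $t$.

## IV. Two Special Cases: A Shared Power Budget

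We now impose the constraint that [1] uses for its comparison:

$$\|X_1^n\|^2+\|X_3^n\|^2\le P. \tag{7}$$

Let $C_1^{\rm sh}(p)$ be the largest primary rate under (7) when $R_2=C(p)$. Clearly $C_1^{\rm sh}(p)\ge C(s_1)$.

### A. A Fixed Cognitive Rate

*Corollary 1:*

(i) $C_1^{\rm sh}(p)>C(s_1)$ in each of the following cases:

- $t>1$;
- $t=1$ and $p<P_2$;
- $t<1$, $p<P_2$ and $\Lambda_*>\beta$.

(ii) If $t<1$ and $\Lambda(\theta)\le\beta$ for some admissible $\theta$, then $C_1^{\rm sh}(p)=C(s_1)$. If this holds for every $p\in[0,P_2]$, then the capacity region under (7) equals that of the IC-DMS with powers $(P,P_2)$.

*Proof:* For (i), take $P_1=P-\varepsilon$ and $P_3=\varepsilon$. Lowering $P_1$ by $\varepsilon$ changes (5) by $O(\varepsilon)$, so the first two cases follow from the schemes for Theorem 1. The third follows from (4).

For (ii), pass to a subsequence of codes along which the two powers in (7) converge, to $P_1$ and $P_3$. The proof of (3) uses only these limits, and $\beta(P_1-P)+\Lambda(\theta)P_3\le(\Lambda(\theta)-\beta)P_3\le0$. ∎

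### B. The Whole Region for a Small Cross Gain

*Corollary 2:* Fix $P>0$ and $0\le b<1/\sqrt2$, and let

$$\tau^*=\frac{4(1-b^2)^2P}{(1+P)^2}.$$

For every positive $\tau\ne\tau^*$ there is $a_0>0$ such that the following holds for $0<a<a_0$.

(i) If $\tau<\tau^*$ and $P_2\le\tau a^2$, the capacity region under (7) equals that of the IC-DMS.

(ii) If $\tau>\tau^*$ and $P_2\ge\tau a^2$, it is strictly larger.

*Proof:* Put $L=\sqrt{P/\tau}/(1+P)$. Then $(1-b^2)L>1/2$ exactly when $\tau<\tau^*$.

For (i), take $\theta=1$ and let $a\to0$. Uniformly in $0\le p\le P_2\le\tau a^2$, we have $\eta\to0$, $\phi\to0$, $t\to b^2$, $A\to1+P$ and $\mu\ge L-o(1)$. Hence

$$\kappa\ge(1-b^2)\min\{1,L\}-o(1).$$

The constant on the right exceeds $1/2$. So $\Lambda(1)<1\le\beta$ for small $a$, and Corollary 1(ii) applies at every $p$.

For (ii), take $p=0$. If $t\ge1$, Corollary 1(i) applies. Otherwise $g_2<g_1$, so $(1-a)\sqrt{P_2}<\sqrt P$, and $P_2$ is bounded. Then, uniformly in such $P_2$, we have $\beta\to1$, $1-t\le1-b^2+o(1)$ and $\lambda\le L$. Hence $\kappa_*\le(1-b^2)L+o(1)$, and $(1-b^2)L<1/2$. So $\Lambda_*>\beta$ for small $a$. ∎

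We close with numerical examples.

1. Both settings of [1] have $a=0.3$, $b=2$ and $P=6$. For $P_2=3$, we have $t\ge1.27$ at every $p$, so the transfer helps at every cognitive rate. For $P_2=6$, the square-root regime ends at $p\approx5.60$, and $t=0.88$ at $p=6$.

2. Let $P=P_2=p=6$, $a=0.1$ and $b=0.8$. Then $\Lambda(8)<0.83$ and $\beta=1$. At the full cognitive rate, the relay should get no power.

3. Let $P=1$, $a=0.1$ and $b=0.5$. For $P_2=0.0025$, every $p$ satisfies $t<0.3$, $A<2.011$, $\mu>1$ and $\Lambda(4)<0.99$. The capacity region is therefore that of the IC-DMS. For $P_2=0.006$ and $p=0$, we have $\Lambda_*>1.06>\beta$, so the region is strictly larger. The asymptotic threshold $\tau^*a^2$ is about $0.0056$.

## V. Conclusion

For the Gaussian IC-DMS-UDC with independent noises and $0<a<1$, a small relay power is worth order $\sqrt\varepsilon$ when $t>1$, order $\varepsilon^{2/3}$ when $t=1$ and $p<P_2$, and at most order $\varepsilon$ when $t<1$. Under a shared budget, we obtained the exact capacity region in an explicit regime, and an asymptotically sharp threshold for $b<1/\sqrt2$ and $a\to0$.

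For $t<1$ and fixed $a$, a gap remains between $\Lambda_*$ and $\inf_\theta\Lambda(\theta)$. The exact order at $t=1$, $p=P_2$ and the case $a\ge1$ are not settled here.

## Appendix: Proof of the Converses

### A. Divergence from a Gaussian Law

For $X\in\mathbb R^\ell$ and a conditioning variable $U$, define

$$D_N(X|U)=\frac2\ell D\big(P_{X|U}\,\big\|\,\mathcal N(0,NI)\,\big|\,P_U\big)=\ln(2\pi eN)+\frac{\|X\|^2-N}{N}-\frac2\ell h(X|U).$$

This quantity is nonnegative and does not decrease under further conditioning. It is unchanged if $X$ is scaled by $c\neq0$ and $N$ by $c^2$. We use three more facts.

**(F1)** If $m$ is a function of $U$, then

$$D_N(X+m|U)=D_N(X|U)+\frac{2\langle X,m\rangle+\|m\|^2}{N}.$$

Taking $m=-E[X|U]$ gives $\|E[X|U]\|^2\le ND_N(X|U)$. By the Cauchy–Schwarz inequality, it follows that

$$D_N(X+m|U)\le\big(\sqrt{D_N(X|U)}+\|m\|/\sqrt N\big)^2 .$$

**(F2)** (Talagrand's inequality [11].) $X$ can be coupled with $G\sim\mathcal N(0,NI)$, independent of $U$, so that $\|X-G\|^2\le ND_N(X|U)$.

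**(F3)** (Entropy decay along the Ornstein–Uhlenbeck semigroup [12].) If $G\sim\mathcal N(0,\sigma^2I)$ is independent of $(X,U)$, then

$$D_{N+\sigma^2}(X+G|U)\le\frac N{N+\sigma^2}D_N(X|U).$$

The next lemma is a data-processing inequality that tolerates non-Gaussian, signal-dependent noises at a quadratic cost.

*Lemma 1:* Let $S$ and $V$ be functions of $U$. Let $\alpha^2=D_1(Z|U)$ and $\alpha'^2=D_1(Z'|U)$. For $0\le r<1$ and $N>0$,

$$D_{rN+1-r}(\sqrt r\,S+Z'|V)\le D_N(S+Z|V)+\frac{(\alpha'+\sqrt r\,\alpha)^2}{1-r}.$$

*Proof:* Only the laws of $(U,Z)$ and $(U,Z')$ enter, so we may couple $Z$ and $Z'$ as we wish.

Compare the pair $(S+Z,\sqrt rS+Z')$ with a Gaussian pair in which the first entry has variance $N$, and the second is $\sqrt r$ times the first plus independent noise of variance $1-r$. By the chain rule and further conditioning,

$$D_{rN+1-r}(\sqrt rS+Z'|V)\le D_N(S+Z|V)+D_{1-r}(Z'-\sqrt rZ\,|\,Z,U). \tag{8}$$

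Let $G=\sqrt rZ'+\sqrt{1-r}\,G_0$, with $G_0$ an independent standard Gaussian. Given $U$, the pair $(Z',G)$ has normalized divergence $\alpha'^2$ from a standard Gaussian pair with correlation $\sqrt r$. The chain rule in the other order gives

$$\alpha'^2=\xi^2+\zeta^2,\qquad \xi^2=D_1(G|U),\qquad \zeta^2=D_{1-r}(Z'-\sqrt rG\,|\,G,U).$$

Apply (F2) to $G$ and to $Z$, and glue the couplings. This yields a $Z$ with $\|Z-G\|\le\xi+\alpha$ that is conditionally independent of $Z'$ given $(G,U)$.

Condition the last term of (8) also on $G$, and apply (F1) with $m=\sqrt r(G-Z)$. That term is then at most

$$\Big(\zeta+\sqrt{\tfrac r{1-r}}\,(\xi+\alpha)\Big)^2 .$$

Finally, $\zeta+\sqrt{r/(1-r)}\,\xi\le\alpha'/\sqrt{1-r}$ by the Cauchy–Schwarz inequality. ∎

### B. Quantities Attached to a Code

Consider reliable codes with rates tending to $(R_1,C(p))$, primary power at most $P_1$, and relay power at most $\varepsilon$. All normalized quantities below are bounded. We pass to a subsequence along which they converge, and omit terms that vanish as $n\to\infty$.

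Let $M^n=E[X_2^n|W_1]$ and $\tilde X^n=X_2^n-M^n$. Define, letter by letter,

$$S_1=X_1+aM,\qquad S_2=bX_1+M,\qquad \Delta=S_2-\gamma S_1,$$

$$\tilde Z_1=a\tilde X+Z_1,\qquad \tilde Z_2=\tilde X+Z_2,\qquad Y_0=Y_1-X_3 .$$

Thus $Y_0=S_1+\tilde Z_1$ and $Y_2=\gamma S_1+\Delta+\tilde Z_2$.

Let $J$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Symbols without a time index are taken at time $J$. In this Appendix,

$$T=(J,Y_2^{J-1}),\qquad V=(T,Y_{1,J+1}^n),\qquad U=(V,W_1),\qquad U^+=(U,W_2).$$

The symbol $X_3$ is a function of $T$. The noise $Z_1$ is independent of $U^+$. Put

$$u=\|\tilde X\|^2-p,\qquad w=\frac{\|\sqrt P\,M-\sqrt q\,X_1\|^2}{P},\qquad \delta=\|E[Y_0|T]\|,$$

$$D_0=D_{N_2}(\tilde Z_2|T,W_1),\qquad D_1=D_{N_1}(\tilde Z_1|U),\qquad D_2=D_{N_2}(\tilde Z_2|U),$$

$$H=\tfrac2nh(Y_1^n)-\ln(2\pi eA),\qquad H'=\tfrac2nh(Y_1^n|W_1)-\ln(2\pi eN_1).$$

**Fano's inequality:** We have $\frac2nh(Y_2^n|W_1)=\ln(2\pi eN_2)+u/N_2-D_0$, and this is at least $\ln(2\pi eN_2)$ because $R_2=C(p)$. Also $nR_1\le I(W_1;Y_1^n)$. Hence

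$$0\le D_0\le u/N_2,\qquad D_0\le D_2,\qquad 2R_1-2C(s_1)\le H-H'. \tag{9}$$

**Power:** For $q>0$, we have the identity

$$(X_1+aM)^2=\beta X_1^2+\frac{ag_1}{\sqrt q}M^2-\frac a{\sqrt{Pq}}\big(\sqrt PM-\sqrt qX_1\big)^2 .$$

Combine it with $\|M\|^2\le q-u$ and $\|Y_0\|^2=\|S_1\|^2+N_1+a^2u$. This gives

$$\Pi:=\frac{\|Y_0\|^2-A}{A}\le\frac{\beta(P_1-P)}{A}-\lambda(u+w). \tag{10}$$

If $q=0$, then $u=w=0$ and (10) holds with any finite $\lambda$. In that case we take $\lambda$ finite and so large that $\mu\ge1$.

Since $\Delta=(1-ab)(\sqrt PM-\sqrt qX_1)/g_1$ and $\beta\ge1$,

$$\|\Delta\|^2\le(1-ab)^2w. \tag{11}$$

Since $\langle X_3,Y_0\rangle\le\delta\sqrt\varepsilon$, the Gaussian entropy bound gives

$$H\le\Pi+\frac{2\delta\sqrt\varepsilon+\varepsilon}{A}. \tag{12}$$

**Telescoping:** Let $\Omega$ be empty, $W_1$, or $(W_1,W_2)$. Summing the differences of $h(Y_2^i,Y_{1,i+1}^n|\Omega)$ over $i$ gives

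$$\tfrac1n\big[h(Y_1^n|\Omega)-h(Y_2^n|\Omega)\big]=h(Y_0|V,\Omega)-h(Y_2|V,\Omega). \tag{13}$$

With $\Omega=(W_1,W_2)$, this reads

$$D_1(Z_2|U^+)=\tfrac2nh(Y_1^n|W_1,W_2)-\ln(2\pi e)\le\ln(1+\varepsilon)\le\varepsilon. \tag{14}$$

With $\Omega=W_1$, it reads

$$H'=\frac{a^2u}{N_1}+D_2-D_0-D_1. \tag{15}$$

**The cognitive signal at receiver 1:** Let $\theta>0$ satisfy $a^2(1+\theta)\le1$, which is equivalent to $\eta\le1$. Apply Lemma 1 with $(U,U^+)$ in place of $(V,U)$, and with

$$S=\tilde X,\qquad Z=Z_2,\qquad r=\frac1{1+\theta},\qquad N=N_2 .$$

Take $Z'$ to be an independent standard Gaussian, so that $\alpha'=0$. Use (14), and scale by $a\sqrt{1+\theta}$:

$$D_{a^2(N_2+\theta)}\big(a\tilde X+a\sqrt{1+\theta}\,Z'\,\big|\,U\big)\le D_2+\varepsilon/\theta .$$

Adding independent Gaussian noise of variance $1-a^2(1+\theta)$ produces the conditional law of $\tilde Z_1$ given $U$. So (F3) gives

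$$D_1\le\eta\,(D_2+\varepsilon/\theta). \tag{16}$$

Substitute (16) into (15), and use $D_0\le u/N_2$:

$$H'\ge(1-\eta)(D_2-D_0)-\frac{a^2\theta}{N_1N_2}\,u-\frac\eta\theta\,\varepsilon. \tag{17}$$

Inequalities (9)–(17) hold for every value of $t$.

### C. Proof of Theorem 2(i)

Let $t<1$, let $\theta$ be admissible, and let $\varepsilon=P_3$. Write $\check X=X-E[X|T]$ for any variable $X$.

We have $\frac1nh(Y_2^n)=h(Y_2|T)$ and

$$2h(Y_2|T)-2h(Y_2|V)\le D_B(\check Y_2|V).$$

Also $\|\check Y_0\|^2=\|Y_0\|^2-\delta^2$. So (13) with $\Omega$ empty gives

$$H\le\Pi-\frac{\delta^2}A+\Psi,\qquad \Psi=D_B(\check Y_2|V)-D_A(\check Y_0|V). \tag{18}$$

Apply Lemma 1 with $r=t$, $N=1+s_1$, $S=\check S_1/\sqrt{N_1}$ and

$$Z=\frac{\tilde Z_1-E[\tilde Z_1|T]}{\sqrt{N_1}},\qquad Z'=\frac{\Delta+\tilde Z_2-E[\Delta+\tilde Z_2|T]}{\sqrt{N_2}} .$$

Then $S+Z=\check Y_0/\sqrt{N_1}$, $\sqrt tS+Z'=\check Y_2/\sqrt{N_2}$, and $tN+1-t=1+s_2$.

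By (F1), subtracting a conditional mean given $T$ does not increase a divergence given $U$. Moreover, $\Delta$ is a function of $(J,W_1)$, so $\langle\Delta,\tilde Z_2\rangle=0$. Hence, by (16), (11) and (2),

$$\alpha^2\le\eta(D_2+\varepsilon/\theta),\qquad \alpha'^2\le D_2+w/N_2 .$$

Using $(x+\phi y)^2\le(1+\phi)(x^2+\phi y^2)$, we obtain

$$\kappa\Psi\le\frac{\kappa(1+\phi)}{1-t}\Big[D_2+\frac w{N_2}+\phi\Big(D_2+\frac\varepsilon\theta\Big)\Big]\le k\Big(D_2+\frac w{N_2}\Big)+\frac{k\phi}\theta\,\varepsilon. \tag{19}$$

Add $1-\kappa$ times (12) to $\kappa$ times (18). For every $\delta$,

$$(1-\kappa)(2\delta\sqrt\varepsilon+\varepsilon)-\kappa\delta^2\le(1/\kappa-1)\varepsilon .$$

Now use (9), (10), (17), (19) and $D_2\le(D_2-D_0)+u/N_2$:

$$2R_1-2C(s_1)\le\frac{\beta(P_1-P)+\Lambda(\theta)\varepsilon}{A}-(1-\eta-k)(D_2-D_0)-\frac{\mu-\eta-k}{N_2}\,u-\Big(\lambda-\frac k{N_2}\Big)w .$$

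The last three terms are nonpositive, because $k\le1-\eta$ and $k\le\mu-\eta\le N_2\lambda$. This proves (3). ∎

### D. The Upper Bounds in Theorem 1(a) and (b)

Let $t\ge1$, $P_1=P$ and $\varepsilon\le1$. We may assume $R_1\ge C(s_1)$. Below, $K$ denotes constants that depend only on $(a,b,P,P_2,p)$. Put

$$\omega=\sqrt u+\sqrt w+\sqrt\varepsilon,$$

which is at most $K$.

Fix $\theta$ so small that $\eta\le1$ and $a^2\theta/(N_1N_2)\le\lambda/2$. Then (17) gives $H'\ge-\lambda u/2-K\varepsilon$. By (9), (10) and (12),

$$2R_1-2C(s_1)\le\frac{2\delta\sqrt\varepsilon}{A}-\frac\lambda2(u+w)+K\varepsilon. \tag{20}$$

It remains to bound $\delta$.

**Replacing the noises by Gaussian ones:** By the chain rule, $D_{N_2}(\tilde Z_2^n|W_1)=D_0\le u/N_2$. Given $W_1$, the vector $\tilde Z_1^n$ has the law of $a\tilde Z_2^n$ plus independent white Gaussian noise of variance $1-a^2$. So (F3) gives $D_{N_1}(\tilde Z_1^n|W_1)\le a^2u/N_1$.

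Let $G_j^n\sim\mathcal N(0,N_jI)$ be independent of $W_1$. By (F2) and (11), the following two quadratic Wasserstein distances are at most $K\sqrt n\,\omega$:

- the distance between $Y_1^n$ and $S_1^n+G_1^n$;
- the distance between $Y_2^n$ and $\gamma S_1^n+G_2^n$.

We use the continuity theorem of Polyanskiy and Wu [10]. Let $X^n,X'^n$ satisfy $\|X^n\|^2,\|X'^n\|^2\le Q$, and let $Z^n$ be an independent standard Gaussian vector. Then $|h(X^n+Z^n)-h(X'^n+Z^n)|$ is at most $K_Q\sqrt n$ times the quadratic Wasserstein distance between $X^n+Z^n$ and $X'^n+Z^n$. Here $K_Q$ depends only on $Q$.

All four vectors above have this form. Therefore

$$\begin{aligned}
\tfrac2nh(Y_2^n)-\ln(2\pi eN_2)&\ge\tfrac2nI(S_1^n;\gamma S_1^n+G_2^n)-K\omega\\
&\ge\tfrac2nI(S_1^n;S_1^n+G_1^n)-K\omega\\
&\ge\tfrac2nh(Y_1^n)-\ln(2\pi eN_1)-K\omega\\
&\ge2R_1+H'-K\omega\ \ge\ \ln(1+s_1)-K\omega .
\end{aligned} \tag{21}$$

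The second step is data processing, and uses $t\ge1$.

**Bounding the relay's prediction:** Let $\delta_2=\|E[Y_2|T]\|$. Since $\|Y_2\|^2\le B+u$,

$$\tfrac2nh(Y_2^n)=2h(Y_2|T)\le\ln\big(2\pi e(B+u-\delta_2^2)\big).$$

Comparing with (21), we get $\delta_2^2\le N_2(s_2-s_1)+K\omega$.

By (F1) and (9), $\|E[\tilde X|T]\|\le\|E[\tilde Z_2|T,W_1]\|\le\sqrt u$. Also,

$$E[Y_0|T]=\gamma^{-1}E[Y_2-\Delta-\tilde X\,|\,T]+aE[\tilde X|T].$$

Hence $\delta\le\delta_2/\gamma+K\omega$. Since $N_2(s_2-s_1)/\gamma^2=g_1^2(1-1/t)$,

$$\delta\le\sqrt{g_1^2(1-1/t)+K\omega}+K\omega. \tag{22}$$

Put $v=u+w$, so that $\omega\le\sqrt{2v}+\sqrt\varepsilon$.

If $t>1$, then (22) gives $\delta\le g_1\sqrt{1-1/t}+K\omega$. By (20),

$$2R_1-2C(s_1)\le\frac{2g_1}A\sqrt{1-\frac1t}\,\sqrt\varepsilon+K\sqrt{\varepsilon v}-\frac\lambda2v+K\varepsilon .$$

The last three terms together are $O(\varepsilon)$, uniformly in $v\ge0$. This completes Theorem 1(a).

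If $t=1$, then (22) gives $\delta\le K\sqrt\omega$. By (20),

$$2R_1-2C(s_1)\le K\sqrt\varepsilon\,v^{1/4}-\frac\lambda2v+K\varepsilon^{3/4}.$$

The maximum over $v\ge0$ is $O(\varepsilon^{2/3})$. This completes Theorem 1(b). ∎
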